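\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vp}{\varphi}
\newcommand{\con}{\wedge}
\newcommand{\imp}{\rightarrow}
\newcommand{\D}{\Diamond}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\lo}[1]{\mathbf{#1}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\alt}{\mathit{alt}}

\begin{document}

\title{Embedding modal logics of symmetric frames into their
  finite-variable fragments by substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The modal logics $\lo{KB}$ and $\lo{KTB}$ are known to embed into
  their single-variable fragments, by a translation that rewrites the
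  modal connectives as well as the variables.  We ask when a
  substitution alone can do this.  Within the modal cube, one
  substitution of single-variable formulas, with linear overhead,
  embeds $\lo{KD}$, $\lo{T}$, $\lo{KDB}$, and $\lo{KTB}$; for the
  other eleven logics, no finite number of variables is enough.  One
  variable also suffices for the logic of reflexive and symmetric
  frames of diameter at most $m$, for each $m \geqslant 2$, and we
  use this to show that its single-variable fragment is
  coNEXPTIME-complete.  For symmetric frames of bounded degree we
  obtain a criterion: a logic of such frames embeds by a substitution
  into one of its finite-variable fragments if, and only if, it is
  the logic of a uniformly non-amenable class of frames.  The least
  number of variables needed can be any positive integer.
\end{abstract}

\textsc{Keywords:} propositional modal logic, symmetric frames,
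finite-variable fragments, substitution, amenability, computational
complexity

\section{Introduction}

Many propositional modal logics lose none of their complexity when
only one variable is allowed~\cite{Halpern95,ChRyb03}.  Rybakov and
Shkatov~\cite{RSh19} extended this phenomenon to symmetric frames.
They embedded $\lo{KB}$ and $\lo{KTB}$ into their single-variable
fragments, and proved that such fragments are PSPACE-hard throughout
the interval $[\lo{K}, \lo{KTB}]$.  Their embedding has two steps.
Every box is first relativized to a fresh variable, and then
single-variable formulas are substituted for the variables.  The first
step hides from the formula the auxiliary worlds on which the second
step relies.  Later embeddings, such as those of~\cite{RSh23}, also
transform a formula before substituting into it.

Can the first step be dropped?  That is, does a given logic $L$ have
a substitution $\sigma$ of single-variable formulas such that
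$\vp \in L$ exactly when $\sigma\vp \in L$?  If not, would some larger
finite number of variables do?  We call the least such number the
\emph{substitution rank} of $L$.  A substitution commutes with all the
connectives, so a logic of rank one has an exact copy of itself inside
its single-variable fragment.  In algebraic terms, its countably
generated free algebra embeds into the one-generated one.

In this paper, we answer the question for three families of logics.
First, in the modal cube, $\lo{KD}$, $\lo{T}$, $\lo{KDB}$, and
$\lo{KTB}$ have rank one, and all the other logics have infinite rank.
So the first step can be dropped for $\lo{KTB}$, but not for
$\lo{KB}$.  Second, the logic of reflexive and symmetric frames of
diameter at most $m$ has rank one whenever $m \geqslant 2$.  We show
that its single-variable fragment is coNEXPTIME-complete, whereas for
$m = 1$ the logic is $\lo{S5}$, whose finite-variable fragments are in
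P.  We also extend the PSPACE-hardness theorem of~\cite{RSh19} to all
sublogics of the logic of diameter two.  Third, a logic of symmetric
frames of bounded degree has finite rank if, and only if, it is the
logic of a uniformly non-amenable class of frames.  Every finite rank
occurs in this family.

In the terminology of de Jongh and Chagrova~\cite{dJCh95}, we are
looking for infinitely many independent formulas in finitely many
variables; see~\cite{MT21} for the algebraic form of independence.
Kostrzycka~\cite{Kos06} found infinitely many non-equivalent
single-variable formulas for the logic of diameter two, which is a
much weaker property.  The closest relatives of our third result belong
to dynamics.  Ornstein and Weiss~\cite{OW87} discovered that, over a
free group of rank two, a local rule can extract two bits per point
from one.  Ball~\cite{Ball05} and Seward~\cite{Sew14} obtained
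versions of this for all countable non-amenable groups, with a larger
finite alphabet; for amenable groups it is ruled out by entropy.  We
borrow from that subject the iteration of a rule that turns one bit
into two, and the counting argument behind entropy.  Our setting
differs in that a logic comes with no group and no preferred frame,
and modal formulas can neither count successors nor address them
individually.

Section~\ref{sec:prelim} fixes notation and explains how to obtain
many variables from two.  Sections~\ref{sec:cube},
\ref{sec:diameter}, and~\ref{sec:degree} treat the three families in
turn.  Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We use the standard syntax and Kripke semantics of modal
logic~\cite{BdeRV01}.  The variables are $p_1, p_2, \ldots$, and $p$
stands for $p_1$.  An $n$-variable formula is a formula in
$p_1, \ldots, p_n$.  We write $\Box^{\leqslant k}\vp$ for
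$\vp \con \Box\vp \con \ldots \con \Box^k\vp$, and
$\D^{\leqslant k}$ for the dual.  A logic is a consistent normal modal
logic, $L \oplus \vp$ is the least normal extension of $L$ containing
$\vp$, and $\Log\Cl$ is the logic of a class $\Cl$ of frames.

The truth set of $\vp$ under a valuation $V$ on a frame
$\F = \langle W, R\rangle$ is denoted by $\|\vp\|_V$.  When the frame
and the values of all variables other than $p$ are fixed, $\vp(P)$
denotes the truth set of $\vp$ with $p$ interpreted as $P$.  A
p-morphism $f \colon \F' \to \F$ is a map with $f(R'(x)) = R(f(x))$
for all $x$; a \emph{cover} is a surjective p-morphism.  Inverse
images under p-morphisms commute with taking truth sets.

If $\sigma$ is a substitution and $U$ a valuation, put
$U^\sigma(p_i) = \|\sigma p_i\|_U$; then
$\|\sigma\vp\|_U = \|\vp\|_{U^\sigma}$.  We call $\sigma$
\emph{faithful} for $L$ if $\sigma\vp \in L$ implies $\vp \in L$, for
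all $\vp$; the converse implication always holds.  The
\emph{(substitution) rank} of $L$ is the least $n \geqslant 1$ such
that some substitution faithful for $L$ sends every variable to an
$n$-variable formula.  If there is no such $n$, the rank is infinite.

\begin{remark}
  \label{rem:algebra}
  A logic $L$ has rank at most $n$ if, and only if, every countable
  $L$-algebra embeds into an $n$-generated $L$-algebra.  Indeed, a
  faithful substitution embeds the free algebra $\mathbf{F}_L(\omega)$
  into $\mathbf{F}_L(n)$.  As modal algebras have the congruence
  extension property, every quotient of the former then embeds into a
  quotient of the latter.  Conversely, if $\mathbf{F}_L(\omega)$
  embeds into an $n$-generated $L$-algebra, then terms for the images
  of the free generators form a faithful substitution.
\end{remark}

All our substitutions are built from a pair of formulas $u_0, u_1$.
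For a binary word $w$, define $u_w$ as follows: $u_w = p$ if $w$ is
empty, and $u_{ew}$, for $e \in \{0,1\}$, is the result of
substituting $u_e$ for $p$ in $u_w$.  Thus,
$u_{ew}(P) = u_w(u_e(P))$.

\begin{lemma}
  \label{lem:pairing}
  Let $X$ be a finite prefix-free set of binary words.
  \begin{enumerate}
  \item[\rm(a)] Fix a frame and the values of all variables other than
    $p$.  Suppose that for all sets $A_0, A_1$ of worlds there is $P$
    with $u_e(P) = A_e$ for $e = 0, 1$.  Then, for every family
    $(A_w)_{w \in X}$ of sets of worlds, there is $P$ with
    $u_w(P) = A_w$ for all $w \in X$.
  \item[\rm(b)] Let $u_0, u_1$ be single-variable formulas.  Suppose
    that for every $\F \in \Cl$ and all sets $A_0, A_1$ of its worlds
    there are a cover $f \colon \F' \to \F$ with $\F' \in \Cl$ and a
    set $P$ such that $u_e(P) = f^{-1}(A_e)$ for $e = 0, 1$.  Then,
    for every $\F \in \Cl$ and every family $(A_w)_{w \in X}$, there
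    are such a cover and a set $P$ with $u_w(P) = f^{-1}(A_w)$ for all
    $w \in X$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We prove (b) by induction on the total length of the words in $X$.
  If it is zero, use the identity cover.  Otherwise,
  $X = 0X_0 \cup 1X_1$, where $X_0$ and $X_1$ are prefix-free.  The
  inductive hypothesis gives $f_0 \colon \F_0 \to \F$ and $P_0$ with
  $u_w(P_0) = f_0^{-1}(A_{0w})$ for $w \in X_0$.  Applied to $\F_0$,
  it gives $f_1 \colon \F_1 \to \F_0$ and $P_1$ with
  $u_w(P_1) = (f_0f_1)^{-1}(A_{1w})$ for $w \in X_1$.  By assumption,
  there are $f_2 \colon \F_2 \to \F_1$ and $P$ with
  $u_0(P) = (f_1f_2)^{-1}(P_0)$ and $u_1(P) = f_2^{-1}(P_1)$.  Then
  $f_0f_1f_2$ and $P$ are as required.  For (a), repeat the argument
  with identity maps in place of covers.
\end{proof}

For $i \geqslant 1$, let $c(i)$ be the binary expansion of $i$ with
every digit doubled, followed by $01$.  These words form a prefix-free
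set, and $|c(i)| \leqslant 2\log_2 i + 4$.  We call
$p_i \mapsto u_{c(i)}$ the substitution \emph{generated} by
$u_0, u_1$.  The length of $u_w$ is at most exponential in $|w|$, so
$u_{c(i)}$ is computable in time polynomial in $i$.  Hence, this
substitution can be applied in polynomial time to a formula whose
variables are numbered consecutively, as we may always assume.

\section{Logics of the modal cube}
\label{sec:cube}

Since we cannot hide auxiliary worlds, we store the values of the
variables at a world among its descendants in an unravelling of the
model.

Let $W$ be a rooted tree in which every node has at least two
children, and let $S$ be the relation from parents to children.  We
call $\langle W, R\rangle$ a \emph{tree frame} if
$$
S \subseteq R \subseteq S \cup S^{-1} \cup \mathrm{Id}_W.
$$
Throughout this section, $u_0 = \D\Box p$ and $u_1 = \Box\D p$.  Thus,
$u_w$ is a string of $2|w|$ boxes and diamonds followed by $p$.

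\begin{lemma}
  \label{lem:tree-pair}
  For all $A_0, A_1 \subseteq W$ there is $P$ such that
  $u_0(P) = A_0$ and $u_1(P) = A_1$ in $\langle W, S\rangle$.
\end{lemma}

\begin{proof}
  Label the children of every node with $0$ and $1$, using both
  labels.  For $x\,S\,y\,S\,z$, put $z$ into $P$ exactly in the
  following cases: the labels of $y, z$ are $0, 0$; they are $0, 1$
  and $x \in A_0$; they are $1, 0$ and $x \in A_1$.  A child of $x$
  labelled $0$ satisfies $\D p$, and it satisfies $\Box p$ just when
  $x \in A_0$.  A child labelled $1$ falsifies $\Box p$, and it
  satisfies $\D p$ just when $x \in A_1$.  The claim follows.
\end{proof}

To use this in $\langle W, R\rangle$, we must tell the children of a
node from its other successors, with the same variable that carries
the data.  As in~\cite{RSh19}, we recognize positions by the lengths
of runs on which $p$ is constant.  Let $W_j$ be the set of nodes whose
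depth is congruent to $j$ modulo $9$; such subscripts are read modulo
$9$.  Call $P \subseteq W$ \emph{striped} if
$$
W_0 \cup W_2 \cup W_3 \cup W_4 \ \subseteq\ P \ \subseteq\
W_0 \cup W_2 \cup W_3 \cup W_4 \cup W_7.
$$
A striped set is arbitrary on $W_7$.  Define
\begin{align*}
  \xi &= p \con \Box p, \\
  \lambda_0 &= p \con \D^{\leqslant 3}\xi \con \neg\D^{\leqslant 1}\xi, \\
  \lambda_8 &= \D\lambda_0 \con \neg\lambda_0 \con \neg\D^{\leqslant 2}\xi, \\
  \lambda_j &= \D\lambda_{j+1} \con \neg\lambda_{j+1} \con \neg\lambda_{j+2}
              \qquad (j = 7, 6, \ldots, 1).
\end{align*}

\begin{lemma}
  \label{lem:levels}
  If $P$ is striped, then $\lambda_j(P) = W_j$ in
  $\langle W, R\rangle$, for every $j$.
\end{lemma}

\begin{proof}
  An $R$-step changes depth by at most one, so $\xi$ is true on $W_3$.
  It is false outside $W_2 \cup W_3$, since every node there either
  falsifies $p$ or has a child that does.  Hence, $\lambda_0$ is true
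  on $W_0$.

  The other nodes satisfying $p$ lie in
  $W_2 \cup W_3 \cup W_4 \cup W_7$.  Those in $W_2 \cup W_3$ satisfy
  $\D^{\leqslant 1}\xi$, and those in $W_7$ falsify
  $\D^{\leqslant 3}\xi$.  Let $x \in W_4$.  If $x$ sees its parent,
  it satisfies $\D^{\leqslant 1}\xi$.  If not, only $x$ and its
  descendants are reachable from $x$, so $x$ falsifies
  $\D^{\leqslant 3}\xi$.  Therefore, $\lambda_0(P) = W_0$.

  Once $\lambda_{j+1}$ defines $W_{j+1}$, the formula
  $\D\lambda_{j+1} \con \neg\lambda_{j+1}$ is true on $W_j$ and false
  outside $W_j \cup W_{j+2}$.  For $j = 8$, it remains to note that
  $\D^{\leqslant 2}\xi$ is true on $W_1$ and false on $W_8$.  For
  $j = 7, \ldots, 1$, the set $W_{j+2}$ has already been defined.
\end{proof}

For a string $\psi$ of boxes and diamonds followed by $p$, define
$\psi^{[j]}$ by
$$
p^{[j]} = p, \qquad
(\D\psi)^{[j]} = \D(\lambda_{j+1} \con \psi^{[j+1]}), \qquad
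(\Box\psi)^{[j]} = \Box(\lambda_{j+1} \imp \psi^{[j+1]}).
$$
For $i \geqslant 1$ and $0 \leqslant j \leqslant 8$, let $w(i,j)$ be
$c(9i+j)$ followed by the least number of zeros that makes
\begin{equation}
  \label{eq:length}
  j + 2\,|w(i,j)| \equiv 7 \pmod 9.
\end{equation}
At most eight zeros are needed.  The words $w(i,j)$ are distinct and
form a prefix-free set.  Put
$$
\beta_i = \bigvee_{j=0}^{8}\big(\lambda_j \con u_{w(i,j)}^{[j]}\big).
$$
This single-variable formula has length $O(\log(i+1))$.  So, if the
indices of variables are written in binary, the substitution
$p_i \mapsto \beta_i$ increases the length of a formula by at most a
constant factor.

\begin{lemma}
  \label{lem:tree-main}
  For every tree frame and all sets $A_1, \ldots, A_n$ of its worlds,
  there is $P$ such that $\beta_i(P) = A_i$ for all $i \leqslant n$.
  Consequently, $p_i \mapsto \beta_i$ is faithful for the logic of
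  every class of tree frames.
\end{lemma}

\begin{proof}
  By Lemmas~\ref{lem:tree-pair} and~\ref{lem:pairing}(a), there is
  $Q$ such that $u_{w(i,j)}(Q) = A_i$ in $\langle W, S\rangle$, for
  all $i \leqslant n$ and all $j$.  Let $P$ be the striped set that
  agrees with $Q$ on $W_7$, and let $x \in W_j$.  By
  Lemma~\ref{lem:levels}, $x \in \beta_i(P)$ in $\langle W, R\rangle$
  if, and only if, $x \in u_{w(i,j)}(P)$ in $\langle W, S\rangle$.
  The latter depends only on the values of $p$ at the descendants of
  $x$ at distance $2|w(i,j)|$.  By~\eqref{eq:length}, these lie in
  $W_7$.  So we may replace $P$ with $Q$, and the condition becomes
  $x \in A_i$.

  If a valuation $V$ refutes an $n$-variable formula on a tree frame,
  take $A_i = V(p_i)$; then $P$ refutes its substitution instance.
\end{proof}

The modal cube consists of the fifteen logics axiomatized over
$\lo{K}$ by some of the axioms of seriality, reflexivity, symmetry,
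transitivity, and Euclideanness.

\begin{theorem}
  \label{thr:cube}
  The substitution $p_i \mapsto \beta_i$ is faithful for $\lo{KD}$,
  $\lo{T}$, $\lo{KDB}$, and $\lo{KTB}$, so these logics have rank one.
  The other eleven logics of the modal cube have infinite rank.
\end{theorem}

\begin{proof}
  Let $L$ be one of the four logics, and let $x$ be a world of a frame
  $\F = \langle W, R\rangle$ for $L$.  Build a tree together with a
  map $f$ into $W$.  Send the root to $x$, and give every node $t$ at
  least two children, which $f$ maps onto $R(f(t))$.  This is possible
  since $R$ is serial.  Add all loops if $L \supseteq \lo{T}$, and all
  edges from children to parents if $L \supseteq \lo{KB}$.  The result
  is a tree frame for $L$, and $f$ is a p-morphism.  Hence, $L$ is the
  logic of a class of tree frames, and Lemma~\ref{lem:tree-main}
  applies.

  Now, let $L$ be one of the other logics, and suppose that a
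  substitution $\sigma$ of $n$-variable formulas is faithful for $L$.
  Call a world \emph{terminal} if it has no successors or generates a
  subframe with the universal relation.  The $n$-variable formulas
  true at a terminal world are determined by the assignment to
  $p_1, \ldots, p_n$ at that world and the set of assignments at its
  successors.  This leaves at most $N = 2^n \cdot 2^{2^n}$
  possibilities.  Choose pairwise contradictory satisfiable Boolean
  formulas $\chi_0, \ldots, \chi_N$.  We reach a contradiction by
  showing that each $\sigma\chi_i$ is true at some terminal world of
  some model.

  If $L$ is $\lo{K}$ or $\lo{KB}$, then $\chi_i \con \Box\bot$ is
  $L$-consistent.  By faithfulness, so is
  $\sigma\chi_i \con \Box\bot$, as needed.  Each of the remaining nine
  logics is contained in $\lo{S5}$ and is complete with respect to a
  class of finite frames that are transitive or Euclidean.  By
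  faithfulness, $\sigma\chi_i \con \Box\sigma\chi_i$ is satisfiable on
  such a frame.  But every world of such a frame is terminal or sees a
  terminal world.
\end{proof}

\section{Logics of frames of bounded diameter}
\label{sec:diameter}

For $m \geqslant 1$, let
$$
\lo{T4}_m = \lo{T} \oplus (\Box^m p \imp \Box^{m+1} p), \qquad
\lo{KTB4}_m = \lo{KTB} \oplus (\Box^m p \imp \Box^{m+1} p).
$$
These are Sahlqvist logics, and hence Kripke-complete; the added axiom
corresponds to $R^{m+1} \subseteq R^m$.  The frames for $\lo{KTB4}_m$
are the reflexive and symmetric frames whose connected components have
diameter at most $m$.  For $m = 1$ we get $\lo{S4}$ and $\lo{S5}$,
which have infinite rank by Theorem~\ref{thr:cube}.

Unravelling destroys bounded diameter, so for $m \geqslant 2$ we use
a different cover.  Let $I = \{0, \ldots, 12\}$.  Call an unordered
pair $\{i, j\}$ of elements of $I$, not necessarily distinct,
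\begin{itemize}
\item \emph{blocked}, if $|i - j| = 1$ or it is one of $\{1, 11\}$,
  $\{1, 12\}$, $\{3, 11\}$, $\{3, 12\}$;
\item \emph{thin}, if $i - j \equiv \pm 6 \pmod{13}$;
\item \emph{thick}, otherwise.
\end{itemize}
No pair is both blocked and thin, and every $\{i, i\}$ is thick.  For
a reflexive frame $\F = \langle W, R\rangle$, define
$\F^\sharp = \langle W \times I, R^\sharp\rangle$ by letting
$(x, i)\,R^\sharp\,(y, j)$ if either $\{i, j\}$ is thick and $xRy$, or
$\{i, j\}$ is thin and $x = y$.

\begin{lemma}
  \label{lem:sharp}
  The projection $\F^\sharp \to \F$ is a cover.  If $m \geqslant 2$
  and $\F$ is a frame for $\lo{T4}_m$ or $\lo{KTB4}_m$, then
  $\F^\sharp$ is a frame for the same logic.
\end{lemma}

\begin{proof}
  The first claim holds since $R$ is reflexive and the pairs
  $\{i, i\}$ are thick.  The relation $R^\sharp$ is reflexive, and it
  is symmetric if $R$ is.  Every $i$ belongs to at most four blocked
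  pairs and two thin ones, so it has at least seven thick partners.
  As $|I| = 13$, any $i$ and $j$ have a common thick partner $k$.  A
  walk of length $m$ from $x$ to $y$ therefore lifts to a walk from
  $(x, i)$ to $(y, j)$ with second coordinates $i, k, j, \ldots, j$.
  Now, a walk of length $m + 1$ in $\F^\sharp$ can be projected to
  $\F$, replaced by a walk of length $m$, and lifted back with the
  same endpoints.
\end{proof}

We refer to $W \times \{i\}$ as \emph{layer} $i$.  Given
$A_0, A_1 \subseteq W$, put
$$
P = (W \times \{1, \ldots, 10\}) \cup (A_0 \times \{11\}) \cup
(A_1 \times \{12\}).
$$
Define, in the order listed,
\begin{align*}
  \gamma_1 &= \Box p, \\
  \gamma_3 &= \neg\D(p \con \neg\D\gamma_1) \con \neg\gamma_1, \\
  \gamma_4 &= \neg\D\gamma_3 \con \D\gamma_1, \\
  \gamma_{i+1} &= \neg\D\gamma_i \con \neg\gamma_{i-1}
                 \qquad (4 \leqslant i \leqslant 10), \\
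  \gamma_{12} &= \neg\D\gamma_{11} \con \neg\D\gamma_1, \\
  \gamma_0 &= \neg\D\gamma_1 \con \D\gamma_3, \\
  \gamma_2 &= \neg\D\gamma_1 \con \neg\gamma_0 \con \neg\gamma_{11}
             \con \neg\gamma_{12}.
\end{align*}

\begin{lemma}
  \label{lem:layers}
  For all $A_0$, $A_1$, and $i \in I$, the set $\gamma_i(P)$ is layer
  $i$.
\end{lemma}

\begin{proof}
  By reflexivity of $R$, a world of layer $j$ sees no world of layer
  $i$ exactly when $\{i, j\}$ is blocked.  So every world outside
  layer $1$ sees layer $0$ and falsifies $\Box p$.  The worlds of
  layer $1$ see nothing in layers $0, 11, 12$, and so satisfy
  $\Box p$.  This settles the case of $\gamma_1$.

  Hence, $\neg\D\gamma_1$ defines the union of layers $0, 2, 11, 12$.
  The truth set of $p \con \neg\D\gamma_1$ includes layer $2$ and lies
  within layers $2, 11, 12$.  Every world outside layers $1$ and $3$
  sees layer $2$, while those two layers see nothing in layers
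  $2, 11, 12$.  This settles the case of $\gamma_3$.

  For the other cases, observe in turn that $\neg\D\gamma_3$ defines
  layers $2, 4, 11, 12$; that $\neg\D\gamma_i$ defines layers
  $i - 1$ and $i + 1$, for $4 \leqslant i \leqslant 10$; and that
  $\neg\D\gamma_{11}$ defines layers $1, 3, 10, 12$.
\end{proof}

With subscripts read modulo $13$, let
$$
{\bigcirc}\psi = \bigvee_{i \in I}\big(\gamma_i \con
\D(\gamma_{i+6} \con \psi)\big), \qquad
u_e = \bigvee_{k=0}^{12} {\bigcirc}^k(\gamma_{11+e} \con p)
\quad (e = 0, 1),
$$
and let $\tau$ be the substitution generated by these $u_0, u_1$.

\begin{theorem}
  \label{thr:diameter}
  For every $m \geqslant 2$, the substitution $\tau$ is faithful for
  $\lo{T4}_m$ and for $\lo{KTB4}_m$, so these logics have rank one.
\end{theorem}

\begin{proof}
  As $\{i, i + 6\}$ is thin, Lemma~\ref{lem:layers} shows that
  ${\bigcirc}\psi$ is true at $(x, i)$ exactly when $\psi$ is true at
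  $(x, i + 6)$.  The multiples of $6$ exhaust the residues modulo
  $13$, so $u_e$ is true at $(x, i)$ exactly when
  $(x, 11 + e) \in P$.  That is, $u_e(P) = A_e \times I$.  By
  Lemma~\ref{lem:sharp}, the class of frames for either logic
  satisfies the assumption of Lemma~\ref{lem:pairing}(b).

  Let $V$ refute an $n$-variable formula $\vp$ on a frame of this
  class.  We obtain a cover $f$ by a frame of the same class, and a
  set $P'$ with $u_{c(i)}(P') = f^{-1}(V(p_i))$ for $i \leqslant n$.
  Then $(\tau\vp)(P') = f^{-1}(\|\vp\|_V)$, so $\tau\vp$ is refuted as
  well.
\end{proof}

We now turn to complexity.  The following tiling problem is
NEXPTIME-complete~\cite[Section 6.1]{BGG97}.  An instance consists of
a finite set of tiles, horizontal and vertical matching relations, and
a word of $n$ tiles.  It asks whether the $2^n \times 2^n$ torus has a
tiling whose first row begins with that word.  As in the lower bounds
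for Boolean modal logics~\cite{LS01}, we enforce a tiling by comparing
worlds pairwise.  Here the comparison is made possible by the bound on
the diameter.

\begin{lemma}
  \label{lem:nexp}
  For every $m \geqslant 2$, satisfiability for $\lo{KTB4}_m$ is
  {\rm NEXPTIME}-complete.
\end{lemma}

\begin{proof}
  The least filtration of a connected model for $\lo{KTB4}_m$ is
  reflexive, symmetric, and of diameter at most $m$.  So a satisfiable
  formula has a model of exponential size, which gives the upper
  bound.

  For the lower bound, take an instance of the tiling problem.  A
  \emph{record} is a bit string consisting of the $2n$-bit address of
  a cell and a field for the code of a tile.  Let $\bar a$ and
  $\bar b$ be disjoint tuples of variables, each long enough to hold a
  record.  In polynomial time we can write Boolean formulas in
  $\bar a, \bar b$ with the following meanings:
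  \begin{itemize}
  \item $\mathit{Same}$: the two addresses are equal;
  \item $\mathit{Next}$: the address in $\bar b$ is the address in
    $\bar a$ plus one, modulo $2^{2n}$;
  \item $\mathit{Fit}$: both records contain codes of tiles; these are
    equal if the addresses are; they match if the cell of $\bar b$ is
    the right or upper neighbour of the cell of $\bar a$; and
    $\bar a$ agrees with the prescribed word.
  \end{itemize}
  Take further variables $q_0, \ldots, q_m$.  Let
  $\vp = q_0 \con \Box^m\psi$, where $\psi$ is the conjunction of the
  following formulas:
  \begin{enumerate}
  \item[(1)] exactly one of $q_0, \ldots, q_m$ is true;
  \item[(2)] $q_j \imp \Box(q_0 \vee \ldots \vee q_{j+1})$, for $j < m$;
  \item[(3)] $q_j \con \ell \imp \Box(q_{j+1} \imp \ell)$, for
    $j < m - 1$ and every literal $\ell$ over $\bar a$;
  \item[(4)] $q_{m-1} \con \ell \imp \Box(q_m \imp \ell)$, for every
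    literal $\ell$ over $\bar b$;
  \item[(5)] $q_{m-1} \imp \mathit{Fit}$;
  \item[(6)] $q_0 \imp \D^{m-1}(\mathit{Next} \con \D q_m)$;
  \item[(7)] $q_m \imp \D(\mathit{Same} \con \D^{m-1} q_0)$.
  \end{enumerate}

  Suppose that $\vp$ is satisfied in a connected model for
  $\lo{KTB4}_m$.  Then $\psi$ is true everywhere.  Consider a walk
  $z_0, \ldots, z_m$ from a $q_0$-world to a $q_m$-world.  By (1) and
  (2), each $z_j$ is a $q_j$-world.  By (3) and (4), the world
  $z_{m-1}$ holds the $\bar a$-record of $z_0$ and the $\bar b$-record
  of $z_m$.

  Let $X$ be the set of $\bar a$-records at $q_0$-worlds, and $Y$ the
  set of $\bar b$-records at $q_m$-worlds.  Any two worlds are joined
  by a walk of length $m$, so, by (5), every pair in $X \times Y$
  satisfies $\mathit{Fit}$.  By (6), if an address occurs in $X$, the
  next address occurs in $Y$.  By (7) and symmetry, an address
  occurring in $Y$ occurs in $X$.  Since $X$ is non-empty, all
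  addresses occur in both sets.  Now $\mathit{Fit}$ implies that
  $X = Y$ and that this set describes a solution.

  Conversely, let $Z$ be the set of records of a solution.  Take
  worlds $(0, s)$, $(m, t)$, and $(j, s, t)$, for $s, t \in Z$ and
  $0 < j < m$; the first coordinate is called the level.  Make $q_j$
  true exactly on level $j$.  Let $\bar a$ hold $s$ and $\bar b$ hold
  $t$ wherever these coordinates are present, and let them be
  arbitrary elsewhere.  Relate any two worlds, equal or not, of the
  same level, and add in both directions the edges of the paths
  $$
  (0, s),\ (1, s, t),\ \ldots,\ (m - 1, s, t),\ (m, t).
  $$
  Formulas (1)--(7) hold everywhere by construction.  The displayed
  paths join all worlds of level $0$ to all worlds of level $m$.
  Worlds whose levels differ by $k < m$ are joined by $k$ steps along
  such a path and one step within a level.  So the diameter is at most
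  $m$, and $\vp$ is $\lo{KTB4}_m$-satisfiable.
\end{proof}

\begin{theorem}
  \label{thr:nexp}
  For every $m \geqslant 2$, the single-variable fragment of
  $\lo{KTB4}_m$ is {\rm coNEXPTIME}-complete.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thr:diameter}, $\tau$ reduces the logic to its
  single-variable fragment in polynomial time.  Apply
  Lemma~\ref{lem:nexp}.
\end{proof}

As $\lo{KTB}$ is properly contained in $\lo{KTB4}_2$, the next
statement strengthens the main theorem of~\cite{RSh19}.

\begin{corollary}
  Every logic $L$ with $\lo{K} \subseteq L \subseteq \lo{KTB4}_2$ has
  a {\rm PSPACE}-hard single-variable fragment.
\end{corollary}

\begin{proof}
  The proof of~\cite[Theorem 2.1]{RSh19} computes in polynomial time,
  from a prenex quantified Boolean formula $\theta$, a modal formula
  $\vp$ that is $\lo{KTB}$-satisfiable if $\theta$ is true, and not
  $\lo{K}$-satisfiable if $\theta$ is false.  Following that paper,
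  take a fresh variable $q$, replace recursively each $\Box\chi$ in
  $\vp$ by $\Box(q \imp \chi)$, and conjoin $q$; call the result
  $\widehat\vp$.

  The $q$-worlds of a model of $\widehat\vp$ form a model of $\vp$.
  So, if $\theta$ is false, then $\neg\widehat\vp \in \lo{K}$, and
  $\neg\tau\widehat\vp \in L$.  If $\theta$ is true, take a reflexive
  and symmetric model of $\vp$, make $q$ true throughout it, and add a
  reflexive world that falsifies $q$ and is adjacent to all others.
  The new model has diameter at most two and satisfies $\widehat\vp$.
  By Theorem~\ref{thr:diameter},
  $\neg\tau\widehat\vp \notin \lo{KTB4}_2$, and so
  $\neg\tau\widehat\vp \notin L$.
\end{proof}

\section{Logics of symmetric frames of bounded degree}
\label{sec:degree}

The formula
$$
\alt_d = \neg\bigwedge_{i=1}^{d+1}\D\Big(p_i \con
\bigwedge_{j \leqslant d+1,\ j \ne i}\neg p_j\Big)
$$
is valid on a frame exactly when every world has at most $d$
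successors.  In this section, $L$ is an extension of
$\lo{KB} \oplus \alt_d$, for some $d$.  We use the theorem of
Bellissima~\cite{Bel88} that every normal extension of
$\lo{K} \oplus \alt_d$ is valid on its canonical frame.  In
particular, $L$ is Kripke-complete.

For a set $A$ of worlds of a symmetric frame, let $B_r(A)$ be the set
of worlds at distance at most $r$ from $A$.  The sets
$B_r(x) = B_r(\{x\})$, viewed as induced subframes, are called balls.
The truth of a formula of modal depth at most $r$ at $x$ depends only
on the restriction of the model to $B_r(x)$.  A p-morphism $f$ maps
$B_r(x)$ onto $B_r(f(x))$, so every p-morphism into a connected frame
is a cover.

Call a frame \emph{$r$-doubling} if $|B_r(A)| \geqslant 2|A|$ for
every finite $A$.  A graph of bounded degree is non-amenable exactly
when it is $r$-doubling for some $r$, and a finitely generated group
is non-amenable exactly when its Cayley graph is; see~\cite{CGH99}.
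We call a class of frames \emph{uniformly non-amenable} if its members
are $r$-doubling for one and the same $r$.

The next proof starts with the usual construction of a paradoxical
decomposition~\cite{CGH99}.

\begin{lemma}
  \label{lem:sufficient}
  If $L$ is the logic of a uniformly non-amenable class $\Cl$, then
  some pair of formulas generates a substitution faithful for $L$.
\end{lemma}

\begin{proof}
  Let all frames in $\Cl$ be $r$-doubling, and let
  $\langle W, R\rangle \in \Cl$.  Assign to each
  $(x, e) \in W \times \{0, 1\}$ the finite set $B_r(x)$.  By
  doubling, the sets assigned to any $k$ pairs have at least $k$
  elements in their union.  Hall's theorem for arbitrary families of
  finite sets~\cite{Hall48} yields an injection
  $g \colon W \times \{0, 1\} \to W$ with $g(x, e) \in B_r(x)$.

  A ball of radius $2r$ has at most $N = (d+1)^{2r}$ worlds.  So we
  can colour $W$ greedily with $N$ colours in such a way that distinct
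  worlds at distance at most $2r$ get distinct colours.  Record at
  each $x$ the colours of $x$, $g(x, 0)$, and $g(x, 1)$, using
  $3\lceil\log_2 N\rceil$ variables other than $p$.  Let the Boolean
  formulas $\kappa_k$ and $\kappa_{e,k}$ say that $x$ and $g(x, e)$,
  respectively, have colour $k$.  Put
  $$
  u_e = \bigvee_{k=1}^{N}\big(\kappa_{e,k} \con
  \D^{\leqslant r}(\kappa_k \con p)\big) \qquad (e = 0, 1).
  $$
  These formulas depend only on $d$ and $r$.  As $g(x, e)$ is the only
  world of its colour in $B_r(x)$, we have $x \in u_e(P)$ exactly when
  $g(x, e) \in P$.  Given $A_0$ and $A_1$, let
  $P = \{g(x, e) : x \in A_e,\ e = 0, 1\}$.  Since $g$ is injective,
  $u_e(P) = A_e$.

  By Lemma~\ref{lem:pairing}(a), the formulas
  $u_{c(1)}, \ldots, u_{c(n)}$ can be given arbitrary truth sets on
  every frame in $\Cl$.  So the generated substitution is faithful.
\end{proof}

For the converse, we have to choose the frames with care.  The logic
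of the reflexive three-regular tree, for instance, is also determined
by a class of finite frames, none of which is doubling.  Call a
connected frame $\F$ for $L$ \emph{maximal} if every p-morphism into
$\F$ from a connected frame for $L$ is injective, and hence an
isomorphism.

\begin{lemma}
  \label{lem:maximal}
  Every connected frame for $L$ is covered by a maximal one.  Hence,
  $L$ is the logic of its maximal frames.
\end{lemma}

\begin{proof}
  Let $x_0$ be a world of a connected frame $\F_0$ for $L$.  For
  $k \geqslant 1$, choose a connected frame $\F_k$ for $L$, a world
  $x_k$, and a cover $\F_k \to \F_{k-1}$ sending $x_k$ to $x_{k-1}$,
  with $|B_k(x_k)|$ as large as possible.  This can be done since the
  identity is such a cover and $|B_k(x_k)| \leqslant (d+1)^k$.  Covers
  compose and map balls onto balls, so the choice ensures the
  following:
  \begin{itemize}
  \item[$(*)$] if a p-morphism from a connected frame for $L$ into
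    $\F_k$ sends $y$ to $x_k$, then it is injective on $B_k(y)$.
  \end{itemize}

  It follows that the cover $\F_{k+1} \to \F_k$ restricts to an
  isomorphism from $B_{k-1}(x_{k+1})$ onto $B_{k-1}(x_k)$.  Indeed, it
  is a bijection between them and preserves edges.  If the images of
  $y, z \in B_{k-1}(x_{k+1})$ are related, then $y$ has a successor
  $z'$ with the same image as $z$.  Since $z' \in B_k(x_{k+1})$, we
  get $z' = z$ from $(*)$.

  Identifying balls along these isomorphisms, we obtain a chain
  $B_0(x_1) \subseteq B_1(x_2) \subseteq \cdots$ with a common centre
  $x$.  Let $\G$ be its union.  It is connected, and each of its balls
  is a ball with the same centre and radius in $\F_l$, for all large
  $l$.  Hence, $\G$ is a frame for $L$.  For each $k$, the composite
  maps $\F_l \to \F_k$ agree with the identifications, and so define a
  p-morphism $h_k \colon \G \to \F_k$ with $h_k(x) = x_k$.

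  Finally, let $f$ be a p-morphism into $\G$ from a connected frame
  for $L$, and choose $y$ with $f(y) = x$.  By $(*)$, $h_kf$ is
  injective on $B_k(y)$, for every $k \geqslant 1$.  Therefore, $f$ is
  injective, and $\G$ is maximal.
\end{proof}

\begin{lemma}
  \label{lem:necessary}
  If $L$ has finite rank, then the class of its maximal frames is
  uniformly non-amenable.
\end{lemma}

\begin{proof}
  Let a substitution $\sigma$ of $n$-variable formulas be faithful for
  $L$, and let $r$ bound the modal depths of
  $\sigma p_1, \ldots, \sigma p_{2n}$.  Let $\F$ be maximal.  We first
  show that every valuation of $p_1, \ldots, p_{2n}$ on $\F$ is the
  restriction of $U^\sigma$, for some valuation $U$ on $\F$.

  The frame $\F$ is countable.  So the given valuation extends to a
  valuation $V$ under which every singleton is the value of a
  variable.  Let $\Gamma$ be the set of formulas true at a fixed world
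  $x$ under $V$.  By faithfulness, $\sigma\Gamma$ is $L$-consistent,
  and thus is true at a world $y$ of the canonical model of $L$.  Let
  $\G$ be the connected component of $y$, with the canonical valuation
  $U$.  By Bellissima's theorem, $\G$ is a frame for $L$.

  The world $y$ of $\langle\G, U^\sigma\rangle$ and the world $x$ of
  $\langle\F, V\rangle$ satisfy the same formulas.  Both models are
  image-finite, so modal equivalence is a bisimulation between them,
  by the Hennessy--Milner theorem~\cite[Theorem 2.24]{BdeRV01}.  As
  $\G$ is connected, each of its worlds is equivalent to a world of
  $\F$, which is unique by the choice of $V$.  So the bisimulation is
  a p-morphism $\G \to \F$, and by maximality an isomorphism.
  Transferring $U$ along it proves the claim.

  Now, let $A$ be finite.  The restrictions of
  $U^\sigma(p_1), \ldots, U^\sigma(p_{2n})$ to $A$ are determined by
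  the restrictions of $U(p_1), \ldots, U(p_n)$ to $B_r(A)$.  By the
  claim, $2^{2n|A|} \leqslant 2^{n|B_r(A)|}$.  Hence, $\F$ is
  $r$-doubling.
\end{proof}

\begin{theorem}
  \label{thr:amenable}
  For every logic $L$ extending $\lo{KB} \oplus \alt_d$, for some $d$,
  the following are equivalent:
  \begin{enumerate}
  \item[\rm(i)] $L$ has finite rank;
  \item[\rm(ii)] $L$ is the logic of a uniformly non-amenable class of
    frames;
  \item[\rm(iii)] for some $n$, there is a substitution $\sigma$ of
    $n$-variable formulas, faithful for $L$, such that $\sigma p_i$ is
    computable in time polynomial in $i$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Lemmas~\ref{lem:maximal} and~\ref{lem:necessary} show that (i)
  implies (ii), and Lemma~\ref{lem:sufficient} that (ii) implies
  (iii).  By definition, (iii) implies (i).
\end{proof}

\begin{corollary}
  The logic of reflexive and symmetric frames in which every world has
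  at most $d$ neighbours other than itself has rank one if
  $d \geqslant 3$, and infinite rank if $d \leqslant 2$.
\end{corollary}

\begin{proof}
  For $d \leqslant 2$, a ball of radius $k$ has at most $2k + 1$
  worlds, whereas $|B_{rk}(x)| \geqslant 2^k$ in an $r$-doubling
  frame.  So the rank is infinite by Theorem~\ref{thr:amenable}.

  For $d \geqslant 3$, consider the reflexive and symmetric tree frame
  whose root has $d$ children and whose other nodes have $d - 1$
  children each.  It is a frame for the logic, and it covers the
  one-world frame.  It also covers every other connected frame for the
  logic: having sent a node to $x$, send its children to neighbours of
  $x$ other than $x$, so that the children and the parent together
  cover all such neighbours.  Thus, this tree frame determines the
  logic, and Lemma~\ref{lem:tree-main} applies.
\end{proof}

The next statement is a modal counterpart of Seward's theorem that,
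for a countable non-amenable group, every continuous action on a
compact metrizable space is a factor of a subshift over a fixed finite
alphabet~\cite[Theorem 1.2]{Sew14}.

\begin{corollary}
  \label{cor:groups}
  Let $\F$ be the undirected Cayley graph of a group with respect to a
  finite generating set, with a loop at every vertex.  Then $\Log\F$
  has finite rank if, and only if, the group is non-amenable.
\end{corollary}

\begin{proof}
  By Lemmas~\ref{lem:sufficient} and~\ref{lem:necessary}, it is enough
  to show that $\F$ is maximal for $\Log\F$.  All balls of radius $k$
  in $\F$ have the same size $M_k$.  The result of replacing $\D$ by
  $\D^{\leqslant k}$ in $\alt_{M_k}$ belongs to $\Log\F$.  So, in
  every frame for this logic, balls of radius $k$ have at most $M_k$
  worlds.  A p-morphism from such a frame into $\F$ maps balls onto
  balls, and is therefore injective on each of them.
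\end{proof}

Since some amenable groups, such as the lamplighter group, have
exponential growth, exponential growth of frames does not imply finite
rank.  Our last result shows that the number of variables in
Theorem~\ref{thr:amenable} cannot be bounded independently of the
logic.

\begin{theorem}
  \label{thr:ranks}
  For every $n \geqslant 1$, there is a logic of reflexive and
  symmetric frames of bounded degree whose rank is exactly $n$.
\end{theorem}

\begin{proof}
  Let $\langle W, R\rangle$ be the reflexive and symmetric tree frame
  on the full binary tree, and let $N = 2^{n-1}$.  Let $\F$ have the
  worlds $(t, a)$, for $t \in W$ and $0 \leqslant a < N$, where
  $(t, a)$ sees $(t', a')$ just when $tRt'$.  We call the $N$ worlds
  with the same first coordinate a cluster.  Every world has at most
  $4N$ successors, and exactly $4N$ outside the cluster of the root.
  We show that $\Log\F$ has rank $n$.

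  Let $p_2, \ldots, p_n$ hold the second coordinate in binary, and let
  the Boolean formula $\chi_a$ say that it equals $a$.  Interpret $p$
  by the inverse image of a set $P \subseteq W$ under the projection,
  which is a p-morphism.  By Lemma~\ref{lem:tree-main}, a suitable $P$
  gives arbitrary truth sets to any finitely many of the formulas
  $$
  \bigvee_{a < N}(\chi_a \con \beta_{Ni + a}) \qquad (i \geqslant 1).
  $$
  Hence, the rank is at most $n$.

  Let $n \geqslant 2$, and suppose that a substitution $\sigma$ of
  $(n-1)$-variable formulas is faithful.  As degrees are bounded, for
  some $s$ there is a valuation of $p_1, \ldots, p_s$ on $\F$ that
  gives distinct assignments to distinct worlds at distance at most
  two.  Let $\theta$ say that at least $4N$ assignments to these
  variables occur among the successors of a world, and let $k$ be the
  modal depth of $\sigma\theta$.  The formula
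  $\Box^{\leqslant k}\theta$ is satisfiable on $\F$, far from the
  root.  By faithfulness, $\Box^{\leqslant k}\sigma\theta$ is true at
  some world $x$ of $\F$ under some valuation.

  For each $y \in B_k(x)$, the successors of $y$ are then pairwise
  distinguished by $(n-1)$-variable formulas.  Two worlds of one
  cluster with the same assignment to $p_1, \ldots, p_{n-1}$ are not
  so distinguished.  Therefore, all $N$ assignments occur in the
  cluster of $y$.  Let $\mathfrak{M}$ be the model whose worlds are
  these $N$ assignments, with the universal relation.  By induction on
  $j \leqslant k$, each world of $B_{k-j}(x)$ agrees with its
  assignment in $\mathfrak{M}$ on all $(n-1)$-variable formulas of
  depth at most $j$.  So $\sigma\theta$ is true somewhere in
  $\mathfrak{M}$.  This is impossible, because an instance of $\theta$
  can be true only at a world with at least $4N$ successors.
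\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Embeddability by a substitution separates logics that the complexity
of finite-variable fragments does not: $\lo{KB}$ and $\lo{KTB}$ both
have PSPACE-complete single-variable fragments~\cite{RSh19}, but the
first has infinite rank and the second has rank one.  By
Remark~\ref{rem:algebra}, our positive results are analogues of the
theorem that every countable group embeds into a two-generated
one~\cite{HNN49}.  For example, every countable $\lo{KTB}$-algebra
embeds into a one-generated $\lo{KTB}$-algebra.

Rybakov and Shkatov asked what separates the logics with tractable
finite-variable fragments from the others.  Along the chain of logics
$\lo{KTB4}_m$, which descends from $\lo{S5}$ towards $\lo{KTB}$,
Theorem~\ref{thr:nexp} shows that the change occurs at the very first
step, and goes from polynomial time straight to
coNEXPTIME-completeness.

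Theorem~\ref{thr:amenable} relies on bounded degree in both
directions, and without this assumption the criterion fails:
$\lo{S5}$ has infinite rank, although it is the logic of an infinite
cluster, which is $1$-doubling.  We leave open the description of all
extensions of $\lo{KB}$ of finite rank.  We also do not know whether
finiteness of rank is decidable for finitely axiomatized extensions of
$\lo{KB} \oplus \alt_d$.

\end{document}
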